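\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\E}[1]{\mathbb{E}\left\{#1\right\}}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Reconstruction of Compactly Supported Scattering Functions\\ from the Leading Edge of a Pulse Burst}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scattering function of a WSSUS radar target records how the reflected power is spread over delay and Doppler shift. Oktay, Pfander and Zheltov proved that if its support is compact and of area less than one, then it is determined by the autocorrelation of the echo of a periodically weighted delta train. Pfander and Zheltov later removed the bound on the area. Both proofs invert a matrix built from a finite Gabor frame. We give a short, self-contained proof for every integrable scattering function supported in a known rectangle of any size. The train is switched on for three quarters of each period and off for the last quarter. Each Fourier coefficient of the scattering function in the Doppler variable is then, up to conjugation, the difference of two correlations of the echo.
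\end{abstract}

\section{Introduction}\label{sec:intro}
A radar target $H$ answers a transmitted signal $x$ with a mixture of delayed and Doppler shifted copies of it,
\begin{equation}\label{eq:channel}
y(t)=Hx(t)=\iint \eta(\tau,\gamma)\,e^{2\pi i\gamma t}\,x(t-\tau)\d\tau\d\gamma .
\end{equation}
For a fluctuating target the \emph{spreading function} $\eta$ is random. In Bello's model of wide-sense stationarity with uncorrelated scattering (WSSUS) \cite{Bel63}, it has zero mean and
\begin{equation}\label{eq:wssus}
\E{\eta(\tau,\gamma)^*\,\eta(\tau',\gamma')}=C(\tau,\gamma)\,\delta(\tau-\tau')\,\delta(\gamma-\gamma'),
\end{equation}
where $C\ge0$ is the \emph{scattering function}. To \emph{identify} $C$ is to recover it from the autocorrelation $\E{y(t)^*y(s)}$ of the echo of one fixed signal.

Channel sounding with delta trains goes back to Kailath \cite{Kai62}, and the use of periodic weights to Pfander and Walnut \cite{PW06}. Oktay, Pfander and Zheltov \cite[Theorem~1]{OPZ11} showed that a periodically weighted train identifies $C$ when $\supp C$ has area less than one. Compactness of the support is a standing assumption there \cite[Section~2]{OPZ11}. They cover the support by a prime number of small rectangles and separate the resulting patches by means of a Gabor frame in general linear position, whose existence is a theorem of its own \cite{LPW05,KPR08}.

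Pfander and Zheltov then found that compactness alone suffices \cite[Theorem~13]{PZ14}. The simplest earlier proof that we know is their version in \cite[Section~II]{PZ15}. For weights of period $J$, the Zak transform turns the problem into a $J^2\times J^2$ linear system for the patches of $C$. The singular values of this system are expressed through the discrete ambiguity function of the weights, and generic weights make it invertible.

Our observation is that for one explicit choice of weights there is no system left to solve. In Section~\ref{sec:id} we prove the following form of these results.

\begin{theorem}\label{thm:main}
Let $\Theta,\Omega>0$. Choose $T>0$ with $T\Omega<1$ and an integer $N$ with $NT>\Theta$. Put $J=4N$, and let $c$ be the $J$-periodic sequence with
\begin{equation}\label{eq:weights}
c_k=\begin{cases}0,& -N\le k<0,\\ 1,& 0\le k<3N.\end{cases}
\end{equation}
Then, among WSSUS targets whose scattering function $C$ is integrable and supported in $[0,\Theta]\times[-\Omega/2,\Omega/2]$, the autocorrelation of the echo of $x=\sum_{k\in\Z}c_k\delta_{kT}$ determines $C$ almost everywhere. The reconstruction is given by \eqref{eq:edge} and \eqref{eq:reconstruction}.
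\end{theorem}

No condition is placed on $\Theta\Omega$ or on the area of $\supp C$, so Theorem~\ref{thm:main} contains \cite[Theorem~1]{OPZ11}. The proof rests on the textbook fact that differencing a step response gives the impulse response. During the pause in \eqref{eq:weights} all earlier echoes die out. When the pulses resume, the delay cells of the target enter the echo one at a time, and a subtraction isolates the newest one.

Several ingredients have precedents. The correlation formula in Lemma~\ref{lem:acf} is a direct consequence of the model. A version of it is equation~(9) of \cite{OPZ11}, and we prove it in full. Treating each lag of the echo as a separate deconvolution problem in the delay variable is known in incoherent scatter radar as lag profile inversion \cite{VLN08}. Levanon \cite{Lev24} omits pulses periodically to extend the unambiguous range of a pulse train. For a discrete time-invariant channel, zero padding is used in \cite[Proposition~7]{NO} to make the equations at each lag triangular. What we add is that the single periodic sequence \eqref{eq:weights} produces an exact unit step at every lag, up to the sign of the lag.

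The rest of the paper has four parts. Section~\ref{sec:model} fixes the meaning of \eqref{eq:channel} and \eqref{eq:wssus}. Section~\ref{sec:id} contains the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:unimodular}, which that proof does not use, treats weights $\pm1$. Section~\ref{sec:conclusion} concludes.

\section{Overview of the radar model}\label{sec:model}
Throughout, $C\ge0$ is integrable, that is, the target reflects finite total power. As usual, \eqref{eq:wssus} is read weakly. The quantities $\eta[f]=\iint\eta f$ are random variables that depend linearly on the test function $f$, and
\begin{equation}\label{eq:isometry}
\E{\eta[f]^*\,\eta[g]}=\iint f(\tau,\gamma)^*\,g(\tau,\gamma)\,C(\tau,\gamma)\d\tau\d\gamma .
\end{equation}
This isometry extends by continuity to $L^2(C\d\tau\d\gamma)$, and so to all bounded continuous $f$ and $g$.

For a train $x=\sum_kc_k\delta_{kT}$ with bounded weights, \eqref{eq:channel} means that the echo, integrated against $\varphi\in C_c^\infty(\R)$, is
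\begin{equation}\label{eq:echo}
y[\varphi]=\eta[f_\varphi],\qquad f_\varphi(\tau,\gamma)=\sum_{k\in\Z}c_k\,\varphi(\tau+kT)\,e^{2\pi i\gamma(\tau+kT)} .
\end{equation}
The autocorrelation of the echo is the family of numbers $\E{y[\varphi]^*y[\psi]}$ with $\varphi,\psi\in C_c^\infty(\R)$. From it we shall recover the functions
\begin{equation}\label{eq:P}
P_n(\tau)=\int C(\tau,\gamma)\,e^{2\pi i nT\gamma}\d\gamma,\qquad n\in\Z .
\end{equation}
They are integrable, and $P_{-n}=P_n^*$ because $C$ is real. Identities between functions are meant almost everywhere.

\section{Scattering function identification}\label{sec:id}
We first write down what the receiver observes.

\begin{lemma}\label{lem:acf}
For any bounded weights $c_k$, the autocorrelation of the echo determines the functions
\[
\Pi_n(t)=\sum_{k\in\Z}c_k^*c_{k+n}\,P_n(t-kT),\qquad n\in\Z .
\]
\end{lemma}

\begin{proof}
Insert \eqref{eq:echo} into \eqref{eq:isometry}, call the two summation indices $k$ and $k+n$, integrate in $\gamma$, and substitute $t=\tau+kT$:
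\begin{equation}\label{eq:acf}
\begin{split}
\E{y[\varphi]^*y[\psi]}
&=\sum_{k,n}c_k^*c_{k+n}\int\varphi(\tau+kT)^*\,\psi(\tau+kT+nT)\,P_n(\tau)\d\tau\\
&=\sum_n\int\varphi(t)^*\,\psi(t+nT)\,\Pi_n(t)\d t .
\end{split}
\end{equation}
Fubini's theorem applies because $C$ is integrable and only boundedly many terms are nonzero at each $\tau$. Now fix $n$ and an open interval $I$ of length $T$. Let $\varphi$ be supported in $I$, and let $\psi$ be supported in $I+nT$ and equal to $1$ on $\supp\varphi+nT$. Then \eqref{eq:acf} reduces to $\int\varphi^*\,\Pi_n$. These numbers determine $\Pi_n$ on $I$, and $I$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $n$ and write $w_k=c_k^*c_{k+n}$. Since $P_n$ vanishes outside $[0,NT)$, we have for $0\le\tau<NT$
\begin{equation}\label{eq:difference}
\Pi_n(\tau)-\Pi_n(\tau-T)=\sum_{|k|<N}(w_k-w_{k-1})\,P_n(\tau-kT).
\end{equation}
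Suppose that $n\equiv r\pmod J$ with $0\le r\le2N$. If $-N\le k<0$, then $c_k=0$, so $w_k=0$. If $0\le k<N$, then $k$ and $k+r$ both lie in $[0,3N)$, so $w_k=1$. Only the term $k=0$ of \eqref{eq:difference} survives, and therefore
\begin{equation}\label{eq:edge}
P_n(\tau)=\Pi_n(\tau)-\Pi_n(\tau-T),\qquad 0\le\tau<NT .
\end{equation}
For every other $n$, this applies to $-n$, because $J=4N$, and it gives $P_n=P_{-n}^*$. By Lemma~\ref{lem:acf}, all the $P_n$ are thus known.

Finally, $C(\tau,\cdot)$ is supported in $\bigl(-\frac1{2T},\frac1{2T}\bigr)$, and by \eqref{eq:P} the numbers $TP_n(\tau)$ are its Fourier coefficients on that interval. An integrable function is the $L^1$ limit of the Ces\`aro means of its Fourier series (Fej\'er's theorem). In this sense, for almost every $\tau$,
\begin{equation}\label{eq:reconstruction}
C(\tau,\gamma)=T\sum_{n\in\Z}P_n(\tau)\,e^{-2\pi i nT\gamma},\qquad|\gamma|<\frac1{2T},
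\end{equation}
which recovers $C$.
\end{proof}

\begin{remark}
The standing assumption of compact support cannot be dropped, even for supports of area less than one. The set $S=\{(\tau,\gamma):\tau\ge0,\ |\gamma|\le e^{-\tau}/4\}$ has area $1/2$. Given any $T$ and any $J$-periodic weights, put $\varepsilon=e^{-JT-1}/4$, $Q=[0,1]\times[-\varepsilon,\varepsilon]$ and $Q'=Q+(JT,0)$. The distinct scattering functions $\chi_S+\chi_Q$ and $\chi_S+\chi_{Q'}$ both have support $S$. They give the same $\Pi_n$, since $c_k^*c_{k+n}$ is $J$-periodic in $k$. By \eqref{eq:acf}, their echoes have the same autocorrelation.
\end{remark}

\section{Identification with unimodular weights}\label{sec:unimodular}
The statement of \cite[Theorem~1]{OPZ11} allows any periodic weights, but its proof notes that they may be taken of modulus one. Differencing yields this refinement as well, again with no bound on the area. We reverse the sign of the pulses instead of omitting them.

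\begin{proposition}\label{prop:unimodular}
In the setting of Theorem~\ref{thm:main}, choose $T$ with $T\Omega\le1/2$, and replace the value $0$ in \eqref{eq:weights} by $-1$. Then the autocorrelation of the echo still determines $C$ almost everywhere.
\end{proposition}

\begin{proof}
Let $n\equiv r\pmod J$ with $1\le r\le2N$. In the range $-N\le k<N$, the product $w_k=c_kc_{k+n}$ is $-1$ for $-r\le k<0$ and $1$ otherwise. Hence \eqref{eq:difference} reads
\[
\Pi_n(\tau)-\Pi_n(\tau-T)=2P_n(\tau)-2P_n(\tau+rT),\qquad0\le\tau<NT,
\]
where the last term is zero if $r\ge N$. Sum this identity over those of the points $\tau,\tau+rT,\tau+2rT,\dotsc$ that lie below $NT$. The right side telescopes to $2P_n(\tau)$. Together with $P_{-n}=P_n^*$, this determines $P_n$ whenever $J\nmid n$.

Put $B=1/(JT)$ and $D(\tau,\gamma)=C(\tau,\gamma)-C(\tau,\gamma+B)$. Both $B$ and $\Omega/2$ are at most $1/(4T)$, so $D(\tau,\cdot)$ is supported in $\bigl[-\frac1{2T},\frac1{2T}\bigr]$. Its Fourier coefficients there are
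\[
T\int D(\tau,\gamma)\,e^{2\pi inT\gamma}\d\gamma=T\bigl(1-e^{-2\pi in/J}\bigr)P_n(\tau).
\]
They are known if $J\nmid n$ and vanish if $J\mid n$. Thus $D$ is known, and so is $C(\tau,\gamma)=\sum_{j\ge0}D(\tau,\gamma+jB)$, a sum with finitely many nonzero terms.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
An integrable scattering function supported in a known rectangle can be recovered from the echo autocorrelation of a periodic pulse burst by one subtraction per lag, followed by a Fourier series. The proof needs no covering of the support, no prime period, no Zak transform, no generic choice of weights and no matrix inversion. The signal depends only on the rectangle.

The price is a longer period. For large $\Theta\Omega$ our $J$ is about $4\Theta\Omega$, whereas \cite{PZ15} works with a period of about $\Theta\Omega$. Like the identification theorems of \cite{OPZ11,PZ14,PZ15}, our results assume an infinite train and exact second-order statistics. For estimation from finitely many echoes we refer to \cite{OPZ11,PZ15}.

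\end{document}
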